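# Tails of the average condition number of underdetermined polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a Gaussian system of $r\le n$ complex homogeneous equations in $n+1$ variables, and average the squared Frobenius condition number over its zero set. The mean of this random variable is known. We ask which of its moments are finite. If $m=n-r+1$ and all degrees are at least $m+1$, we prove that the $p$-th moment is finite exactly when $p<\binom{2m+1}{m}-m$. For one equation of degree $2\le d\le n$, it is finite exactly when $p<\frac{n}{d-1}\big(\binom{n+d}{n+1}-1\big)$. The main tool is a theorem on singularities: for $m\ge2$, the Vandermonde determinant of the forms of degree $m+1$ in $m+1$ variables is log canonical exactly at the configurations that span $\mathbb C^{m+1}$.

## 1. Introduction

An underdetermined system has a whole variety of solutions, and its condition number changes from one solution to another. This number governs Newton's method for such systems (see Shub–Smale [SS]), and its distribution was estimated by Beltrán–Pardo [BP]. To attach a single number to the system, Carrasco [Car] averages the squared Frobenius condition number over the zero set. He computes the expected value of this average, extending the formula of Armentano et al. [ABBCS] for determined systems.

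A mean says little about how often a system is badly conditioned on average. In this article we ask which moments of the average are finite.

The worst condition number on the zero set is large as soon as the system is close to a singular one. The average can be far more robust, because a mild singularity affects only a small part of the zero set. The answer therefore comes from a competition among all singularities, each weighted by its probability and by its effect on the average. We decide this competition for systems of large enough degrees, and for hypersurfaces of every degree.

We first fix some notation.

### 1.1 Preliminaries

Let $\mathcal H^n_d$ be the space of complex forms of degree $d$ in $n+1$ variables. It carries the Bombieri–Weyl product, for which the monomials $\binom dj^{1/2}x^j$ are orthonormal. For $1\le r\le n$ and $(d)=(d_1,\dots,d_r)$, put
$$\mathcal H^{r,n}_{(d)}=\prod_{i=1}^r\mathcal H^n_{d_i},\qquad \mathcal D_r=d_1\cdots d_r,\qquad m=n-r+1.$$
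Probabilities and expectations refer to the standard Gaussian distribution on $\mathcal H^{r,n}_{(d)}$. The positive constants $c,C$ may depend on $n$, on $(d)$ and on the order of the moment considered.

A nonzero polynomial $P$ on $\mathbb C^a$ is *log canonical* on a Zariski open set $U$ if
$$\operatorname{ord}_F(P\circ\pi)\le 1+\operatorname{ord}_F(\operatorname{Jac}\pi)$$
for every birational morphism $\pi:Y\to U$ with $Y$ smooth and every prime divisor $F\subset Y$. It is log canonical at a point if this holds on a neighbourhood of the point.

### 1.2 Condition Number

The Frobenius condition number of $h$ at a regular zero $x$ is
$$\mu^r_F(h,x)=\|h\|\,\big\|Dh(x)^\dagger\operatorname{diag}(d_i^{1/2}\|x\|^{d_i-1})\big\|_F,$$
where $\dagger$ denotes the Moore–Penrose inverse. The systems with a singular zero form a proper algebraic cone $\Sigma$. For $h\notin\Sigma$, the zero set $V_h\subset\mathbb P(\mathbb C^{n+1})$ is smooth of dimension $m-1$, and its Fubini–Study volume does not depend on $h$. The average considered in [Car] is
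$$\mu^{r,2}_{F,Av}(h)=\frac1{\operatorname{vol}(V_h)}\int_{V_h}\mu^r_F(h,x)^2\,dV_h .$$
The main theorem there states that $\mu^{r,2}_{F,Av}(h)/\|h\|^2$ has expected value $r/m$.

### 1.3 Main Result

**Theorem 1 (Main Theorem).** *Assume that $d_i\ge m+1$ for all $i$, and put*
$$k=\binom{2m+1}{m}-m .$$
*Then, for all large $t$,*
$$c\,t^{-k}\le \operatorname{Prob}\big(\mu^{r,2}_{F,Av}(h)>t\big)\le C\,t^{-k}(\log t)^{mk}.$$
*In particular, for $p>0$, the $p$-th moment of $\mu^{r,2}_{F,Av}(h)$ is finite if and only if $p<k$. The same statements hold for $\mu^{r,2}_{F,Av}(h)/\|h\|^2$.*

The exponent depends only on the dimension of the zero set. It equals $2,8,32,122,457$ in dimensions $0,1,2,3,4$. It is attained by systems close to one with an ordinary singular point of multiplicity $m+1$.

**Remark 1.** In [Car], the average of $(\mu_F^r/\|h\|)^\alpha$ over $V_h$ is shown to have finite mean for $0<\alpha<2(m+1)$. By Jensen's inequality this gives finite moments for $p<m+1$, which is the best earlier range that we know of. Under the hypothesis of Theorem 1 that range is sharp only for determined systems, and the true threshold grows like $2\cdot4^m/\sqrt{\pi m}$.

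For one equation we also treat the remaining degrees.

**Theorem 2.** *Let $r=1$ and $2\le d\le n$. For $p>0$, the $p$-th moment of $\mu^{1,2}_{F,Av}(h)$ is finite if and only if*
$$p<p_0:=\frac{n}{d-1}\left(\binom{n+d}{n+1}-1\right).$$

Here the exponent is attained by forms close to a power of a linear form. For instance, the threshold for surfaces in $\mathbb P^3$ is $12$ for quadrics, $21$ for cubics and $32$ in all higher degrees. For $d=1$ the average is constant. We do not determine the threshold when $r\ge2$ and some degree is at most $m$.

The upper bound in Theorem 1 rests on the following result. For $N=\binom{2m+1}{m}$ vectors $X_i\in\mathbb C^{m+1}$, put
$$\operatorname{Vdm}(X_1,\dots,X_N)=\det(X_i^\alpha)_{1\le i\le N,\ |\alpha|=m+1}.$$

**Theorem 3.** *Let $m\ge2$. The polynomial $\operatorname{Vdm}$ is log canonical at $(X_1,\dots,X_N)$ if and only if the $X_i$ span $\mathbb C^{m+1}$.*

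**Remark 2.** The closest earlier work on this question is by Scala [Sca, Theorem 2.12]. He proves, with computer assistance, that the ideal of the big diagonal of $(\mathbb C^2)^j$ is log canonical for $j\le7$. He shows that this fails for $j\ge9$ and conjectures that it holds for $j=8$. That case follows from Corollary 1 below with $m=2$.

The polynomial $\operatorname{Vdm}$ is also the anticanonical Slater determinant of $\mathbb P^m$ in Berman's theory of Gibbs stability. Thresholds of such determinants on $\mathbb P^1$ were computed by Fujita [Fuj]. Since semistable configurations span, Theorem 3 shows that the microscopic polystability threshold of Andreasson–Berman–Svensson [ABS] is at least $1$ for $\mathbb P^m$ at level one.

**Remark 3.** For $r=1$, the relative average is essentially the density at $0$ of the push-forward of volume by $h$. Integrability of such densities for a fixed map is studied by Glazer–Hendel–Sodin [GHS]. Estimating how many polynomials are small on a large set is also the core of the stationary set method of Basu–Guo–Zhang–Zorin-Kranich [BGZZ], which solves the two-dimensional Tarry problem. Our estimates are non-Archimedean. The norm on differential forms behind them is the Kähler seminorm (see Temkin [Tem]), and we prove the properties of it that we need.

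## 2. Proof of Main Theorem

Sections 2.1–2.4 prove Theorem 3, and Section 2.5 deduces Theorem 1. Section 2.6 uses the same estimates to prove Theorem 2.

### 2.1 Valuative framework

In Sections 2.1–2.4 absolute values are non-Archimedean. The norm of a vector or polynomial is the largest absolute value of its coefficients.

Let $L\supset\mathbb C$ be an algebraically closed field of finite transcendence degree, with a nontrivial absolute value that is trivial on $\mathbb C$. Write $\mathcal O_L$ for its valuation ring and $\widetilde L$ for its residue field. We call $L$ *divisorial* if
$$\operatorname{trdeg}_{\mathbb C}\widetilde L=\operatorname{trdeg}_{\mathbb C}L-1.$$
The basic example is an algebraic closure of $\mathbb C(Y)$ with an extension of $e^{-\operatorname{ord}_F}$, where $F$ is a prime divisor on a smooth variety $Y$.

Let $L$ be divisorial, and let $K\supset\mathbb C$ be an algebraically closed subfield on which the absolute value is nontrivial. The inequalities
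$$\operatorname{trdeg}_{\mathbb C}\widetilde K\le\operatorname{trdeg}_{\mathbb C}K-1,\qquad \operatorname{trdeg}_{\widetilde K}\widetilde L\le\operatorname{trdeg}_KL$$
add up to an equality. So $K$ is divisorial, and lifts $u_1,u_2,\ldots\in\mathcal O_L$ of a transcendence basis of $\widetilde L/\widetilde K$ form a transcendence basis of $L/K$. They satisfy $|P(u)|=\|P\|$ for polynomials $P$ over $K$, and we call them *Gauss variables*. It follows that $K$ and $L$ have the same value group. Conversely, adjoining Gauss variables to a divisorial field and taking an algebraic closure gives a divisorial field.

Let $\mathcal T_L$ be the $\mathcal O_L$-module of $\mathbb C$-derivations $\xi$ of $L$ with $|\xi f|\le|f|$ for all $f$. Let $\mathcal T_{L/K}$ consist of those that vanish on $K$.

**Proposition 1.** *Let $t\in L$ satisfy $0<|t|<1$, and let $z_1,z_2,\dots$ lift a transcendence basis of $\widetilde L/\mathbb C$. Then $t\partial_t,\partial_{z_1},\partial_{z_2},\dots$ is a basis of $\mathcal T_L$.*

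*Proof.* The algebraic closure $F_L$ of $\mathbb C(z)$ in $L$ is trivially valued and maps isomorphically onto $\widetilde L$. By the Newton–Puiseux theorem and the conjugacy of extensions of a valuation, $L$ embeds isometrically over $F_L(t)$ into $\bigcup_eF_L((t^{1/e}))$. The listed derivations act term by term on Puiseux series and do not lower their order. Thus they lie in $\mathcal T_L$. Finally, every $\xi\in\mathcal T_L$ equals $(\xi t/t)\,t\partial_t+\sum(\xi z_i)\partial_{z_i}$, and these coefficients lie in $\mathcal O_L$. ∎

Choose $t,z$ for $K$, complete them by Gauss variables $u$, and extend derivations of $K$ by $\xi u_i=0$. We obtain
$$\mathcal T_L=\mathcal O_L\mathcal T_K\oplus\mathcal T_{L/K},\qquad \mathcal T_{L/K}=\bigoplus_i\mathcal O_L\,\partial_{u_i}.\tag{1}$$

The *volume* of an $\mathcal O_L$-submodule $E\subset L^a$ is
$$\nu(E)=\sup\{|\det(v_1,\dots,v_a)|:\ v_i\in E\}.$$
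It is unchanged by extension of scalars. In spaces of forms we use the monomial basis. A finitely generated submodule is free, and has a basis adapted to any given flag of subspaces.

In the basic example, suppose that $\pi:Y\to\mathbb C^a$ is birational, with components $x\in L^a$. Proposition 1, applied to local coordinates with $F=\{t=0\}$, gives
$$\nu(\mathcal T_Lx)=e^{-1-\operatorname{ord}_F(\operatorname{Jac}\pi)}.\tag{2}$$

Now fix divisorial fields $K\subset L$. To $X\in L^{m+1}$ we attach the module
$$E(X)=\mathcal O_LX+\mathcal T_{L/K}X .$$
For every form $g$ over $K$, the chain rule and Euler's identity give
$$|Dg(X)Y|\le|g(X)|\qquad\text{for } Y\in E(X).\tag{3}$$

Suppose that $\|X\|=1$ and $\nu(E(X))>0$. The Smith normal form, applied modulo $X$, gives a basis $e_0=X,e_1,\dots,e_m$ of $\mathcal O_L^{m+1}$ and numbers $1=\rho_0\ge\rho_1\ge\dots\ge\rho_m>0$ in the value group such that
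$$E(X)=\Big\{\sum c_ae_a:\ |c_a|\le\rho_a\Big\}.$$
We call the $\rho_a$ the *radii* of $X$, and write $\ell_0,\dots,\ell_m$ for the dual basis. Iterating (3) gives, for forms $g$ over $K$,
$$|\partial^\beta g(X)|\le\rho_m^{-|\beta|}|g(X)|.\tag{4}$$
If $\|Y\|=|\ell_m(Y)|=1$, then $e_0,\dots,e_{m-1},Y$ is a basis of $\mathcal O_L^{m+1}$. In that case
$$E(X)+LY\ \text{ contains every vector of norm at most }\rho_{m-1}.\tag{5}$$

We say that $X\in\mathcal O_L^{m+1}$ is *spread* if the residues of its coordinates are linearly independent over $\widetilde K$.

**Proposition 2.** *If $\nu(E(X))>0$, there is $g\in GL_{m+1}(K)$ such that $g^{-1}X$ is spread. If $\|X\|\le1$, then $g$ can be taken with entries in $\mathcal O_K$.*

*Proof.* After scaling, assume $\|X\|\le1$. Use the Puiseux embedding with $t\in K$ and $F_K\subset F_L$. All coordinates of $X$ lie in $F_L[[t^{1/e}]]$ for some $e$. If $X$ is not spread, a matrix in $GL_{m+1}(F_K)$ makes one coordinate divisible by $t^{1/e}$. Divide that coordinate by $t^{1/e}$. The coordinates stay in $F_L[[t^{1/e}]]$, and $\nu(E(X))$ is multiplied by $|t|^{-1/e}$. Since $\nu(E(X))\le1$ whenever $\|X\|\le1$, this process stops. ∎

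### 2.2 Forms that are small at a spread point

In Sections 2.2 and 2.3 we assume $m\ge2$ and $2\le d\le m+1$. We put
$$N=\binom{m+d}{m},\qquad N'=\binom{m+d-1}{m},\qquad W=\frac{Nd}{m+1}=\binom{m+d}{m+1}.$$
The number $W$ is the sum of the exponents of one variable over all monomials of degree $d$. Hence $h\mapsto h\circ g$ has determinant $(\det g)^W$ on $\mathcal H^m_d$.

The forms bounded by $1$ on $E(X)$ have volume $(\rho_1\cdots\rho_m)^{-W}$. For the forms over $K$ that are bounded by $1$ at a spread point, the last two exponents improve.

**Proposition 3.** *Let $X$ be spread with $\nu(E(X))>0$, and let $\Lambda(X)=\{g\in\mathcal H^m_d(K):|g(X)|\le1\}$. Then*
$$\nu(\Lambda(X))\le(\rho_1\cdots\rho_{m-2})^{-W}\,\rho_{m-1}^{-N'}\,\rho_m^{-(W-N')}.$$

*Proof.* **Three copies of $X$.** Let $u$ be Gauss variables for $L/K$. Let $L'$ be obtained from $K$ by adjoining three copies $u^{(0)},u^{(1)},u^{(2)}$ of them. The maps $u\mapsto u^{(i)}$ extend to isometric $K$-embeddings $L\to L'$, with images $L_i$. Let $p_i$ be the image of $X$, and let $E_i$ be the $\mathcal O_{L'}$-span of the image of $E(X)$.

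Let $\{i,j,l\}=\{0,1,2\}$. The residue fields of $L_i$ and $L_jL_l$ are algebraically independent over the algebraically closed field $\widetilde K$, so they are linearly disjoint over it. Since $X$ is spread, $|\ell(p_i)|=\|\ell\|$ for every linear form $\ell$ over $L_jL_l$.

Take the bases $e_a$ and $\ell_a$ attached to $p_i$. They are defined over $L_i$. The last observation, applied to $p_j$ and then to $p_l$, gives
$$|\ell_m(p_j)|=1,\qquad|\ell_m(p_j)\ell_{m-1}(p_l)-\ell_{m-1}(p_j)\ell_m(p_l)|=1.$$
So (5) holds for $E_i$ and $p_j$, and $p_0,p_1,p_2,e_1,\dots,e_{m-2}$ is a basis of $\mathcal O_{L'}^{m+1}$.

Fix coordinates $(y_0,y_1,y_2,z_1,\dots,z_{m-2})$ dual to some basis of $\mathcal O_{L'}^{m+1}$ that begins with $p_0,p_1,p_2$. This change of coordinates preserves volumes. For each $i$, the projection $E_i'$ of $E_i$ to the $z$-space satisfies
$$\nu(E_i')\ge\rho_1\cdots\rho_{m-2}.\tag{6}$$

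**Two norms.** Consider the Taylor homomorphism
$$\theta_i:L'\to L'[[s]],\qquad \theta_i(f)=\sum_\beta\partial^\beta_{u^{(i)}}f\;s^\beta/\beta! .$$
It maps $\mathcal O_{L'}$ into $\mathcal O_{L'}[[s]]$ and fixes $L_j$ and $L_l$. Put $\Phi_i=\theta_i(p_i)$. For a form $g$ over $L'$, let $\|g\|_i$ be the supremum of the absolute values of the coefficients of $g(\Phi_i(s))$, and let $|g|_i=\sup_{E_i}|g|$. If $g\in\Lambda(X)$, then $g(\Phi_i)=\theta_i(g(p_i))$. Hence $\|g\|_i\le1$ on $\mathcal O_{L'}\Lambda(X)$.

We claim the following, where $\partial_Y$ denotes the derivative in the direction $Y$.

(a) $\partial_{p_j}$ multiplies either norm by at most $\rho_m^{-1}$.

(b) On forms that do not involve $y_j$, $\partial_{p_l}$ multiplies either norm by at most $\rho_{m-1}^{-1}$.

(c) If $\hat g$ is the leading coefficient of $g$ as a polynomial in $y_i$, then $|\hat g|_i\le\|g\|_i$.

For (b), take $\tau\in K$ with $|\tau|=\rho_{m-1}$. By (5),
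$$\tau p_l=c_0p_i+\sum_a c_a\partial_{u_a^{(i)}}p_i+c'p_j,\qquad c_0,c_a\in\mathcal O_{L'},\quad c'\in L'.$$
The norm $|g|_i$ is the largest coefficient of $g$ in a basis of $E_i$, so it does not increase under differentiation along a vector of $E_i$. This proves (b) for $|\cdot|_i$. Applying $\theta_i$ to the same identity gives
$$\tau p_l=\theta_i(c_0)\Phi_i+\sum_a\theta_i(c_a)\partial_{s_a}\Phi_i+\theta_i(c')p_j .$$
The chain rule and Euler's identity now prove (b) for $\|\cdot\|_i$. The proof of (a) is the same, using $\tau p_j\in E_i$ for $|\tau|=\rho_m$.

For (c), note that $y_i(\Phi_i(0))=1$ and that all other coordinates of $\Phi_i$ vanish at $s=0$. So the homogeneous part of $g(\Phi_i(s))$ of degree $\deg\hat g$ is $\hat g(D\Phi_i(0)s)$. The module $E_i$ is spanned by $p_i$ and the columns of $D\Phi_i(0)$, and $\hat g$ does not involve $y_i$. This proves (c).

**Leading terms.** Let $0\ne g\in\mathcal O_{L'}\Lambda(X)$. Extract its leading coefficient in $y_2$, then in $y_1$, then in $y_0$. We obtain a leading term $y_2^{a_2}y_1^{a_1}y_0^{a_0}q(z)$.

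Fix $i$, and let $j>l$ be the other two indices. The extraction in $y_i$ is controlled by (c). The extractions in $y_j$ and $y_l$ are the operators $\partial_{p_j}^{a_j}/a_j!$ and $\partial_{p_l}^{a_l}/a_l!$, controlled by (a) and (b) respectively. Therefore
$$\sup_{E_i'}|q|\le\rho_m^{-a_j}\rho_{m-1}^{-a_l}.\tag{7}$$

For each $a=(a_0,a_1,a_2)$, we use (7) with $i$ the largest index at which $a_i$ is maximal. Let $\delta_a$ be the number of monomials of degree $d-|a|$ in $z$. Let $w_a$ be the sum of the exponents of $z_1$ in them, with $w_a=0$ if $m=2$. By (6), the forms $q$ satisfying (7) have volume at most
$$(\rho_m^{-a_j}\rho_{m-1}^{-a_l})^{\delta_a}(\rho_1\cdots\rho_{m-2})^{-w_a}.$$
Using bases adapted to the lexicographic filtration by $a$, we see that $\nu(\Lambda(X))$ is at most the product of these numbers. That is,
$$\nu(\Lambda(X))\le(\rho_1\cdots\rho_{m-2})^{-W}\rho_{m-1}^{-\kappa_2}\rho_m^{-\kappa_1},\qquad \kappa_1=\sum_a\delta_aa_j,\quad\kappa_2=\sum_a\delta_aa_l.$$
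Lemma 1 in Section 3 gives $\kappa_1\le W-N'$ and $\kappa_1+\kappa_2\le W$. Since $\rho_m\le\rho_{m-1}\le1$, the proposition follows. ∎

### 2.3 Variations of a form

Let $0\ne h\in\mathcal H^m_d(K)$. Derivations act on $h$ through its coefficients. Put
$$T(h)=\mathcal T_Kh+\sum_{a,b}\mathcal O_K\,x_a\partial_bh .$$
The elements of $T(h)$ can be larger than $h$ at a given point. We show that the gain in Proposition 3 compensates for this.

**Proposition 4.** *Let $X$ be spread with $\nu(E(X))>0$. After enlarging $L$, there is a spread point $X'$, with radii $\rho_a'$, such that*
$$\frac{\nu(E(X'))}{|h(X')|}\ge\frac{\nu(E(X))}{|h(X)|},\qquad \nu(T(h))\le|h(X')|^N\,\nu(E(X'))^{-W}\,(\rho'_{m-1})^{W-N}.$$
*In particular, if $d=m+1$, then $W=N$ and*
$$\nu(T(h))\,\nu(E(X))^N\le|h(X)|^N.\tag{8}$$

*Proof.* By (4), $h(X)\neq0$. Write $h(X+Z)=\sum_jh_j(Z)$ with $h_j$ homogeneous of degree $j$, and put $M(s)=\max_j\|h_j\|s^j$. Again by (4), $M(\rho_m)=|h(X)|$.

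Let $\rho$ be the least $s\in[\rho_m,1]$ at which the maximum is attained by some $j\ge2$. If there is none, put $\rho=1$. The function $M(s)/s$ is nonincreasing on $[\rho_m,\rho]$, so
$$M(\rho)\le|h(X)|\,\rho/\rho_m.$$
The number $\rho$ lies in the value group. Take $\tau\in K$ with $|\tau|=\rho$, adjoin a vector $Z$ of $m+1$ Gauss variables to $L$, and set
$$X'=X+\tau Z,\qquad \varepsilon=|h(X')|=M(\rho).$$
Then $X'$ is spread and $E(X')=E(X)+\tau\mathcal O_L^{m+1}$. So $\rho'_a=\max(\rho_a,\rho)$, and the first inequality follows.

If $\rho=1$, all radii of $X'$ equal $1$ and $\varepsilon=\|h\|$. The second inequality then holds because all elements of $T(h)$ have norm at most $\|h\|$.

Assume $\rho<1$, and let $e\ge2$ be the largest index attaining $M(\rho)$. Let $\ell_m$ be the last dual basis vector attached to $X'$. A general $Y\in\mathbb C^{m+1}$ satisfies $|h_e(Y)|=\|h_e\|$ and $|\ell_m(Y)|=1$. Fix such a $Y$ and consider
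$$\phi(y)=h(X'+\tau yY)=\sum_j\tau^jh_j(Z+yY).$$
All coefficients of $\phi$ have absolute value at most $\varepsilon$, and the coefficient of $y^e$ has absolute value $\varepsilon$. Since $e\ge2$, the Newton polygon shows that $\phi'$ has a root $y_0\in\mathcal O_L$. The point $X''=X'+\tau y_0Y$ satisfies
$$|h(X'')|\le\varepsilon,\qquad Dh(X'')Y=0,\qquad E(X'')+LY=E(X')+LY .$$
From (3), (4) and (5) we get
$$\|Dh(X')\|\le\varepsilon/\rho'_m,\qquad\|Dh(X'')\|\le\varepsilon/\rho'_{m-1}.$$

For $U\in\mathcal O_L^{m+1}$ and $\xi\in\mathcal T_K$, extended as in (1), we have $(\xi h)(U)=\xi(h(U))-Dh(U)\,\xi U$. It follows that
$$|g(U)|\le\max(|h(U)|,\|Dh(U)\|)\qquad\text{for all }g\in T(h).$$
Thus $|g(X')|\le\varepsilon/\rho'_m$ for all $g\in T(h)$. If moreover $\partial_Yg=0$, then $|g(X')|=|g(X'')|\le\varepsilon/\rho'_{m-1}$.

We may assume that $T(h)$ has rank $N$. The kernel of $\partial_Y$ has dimension $N-N'$, so $T(h)$ has a basis with $N-N'$ elements in this kernel. Hence
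$$\nu(T(h))\le\varepsilon^N(\rho'_m)^{-N'}(\rho'_{m-1})^{-(N-N')}\,\nu(\Lambda(X')).$$
Proposition 3, applied to $X'$, gives the second inequality. ∎

### 2.4 The Vandermonde determinant

In this section $d=m+1$, so $W=N$. Put $G=GL_{m+1}$.

Suppose that $G$ acts linearly on $\mathbb C^a$, and let $\chi(g)$ be the determinant of the action. Let $B_1,B_2,\dots$ be the $(m+1)^2$ matrix units, acting through the Lie algebra. For $P\in L^a$ and $b=a-(m+1)^2$, define
$$\Theta(P)=\sup_{\xi_j\in\mathcal T_L}\big|\det(\xi_1P,\dots,\xi_bP,B_1P,B_2P,\dots)\big| .$$
By (1), this does not change when $L$ is enlarged. For $g\in G(L)$ we have $\xi(gP)=g\big(\xi P+(g^{-1}\xi g)P\big)$, and conjugation by $g$ has determinant one. Therefore
$$\Theta(gP)=|\chi(g)|\,\Theta(P).\tag{9}$$
We use the action $h\mapsto h\circ g^{-1}$ on $\mathcal H^m_{m+1}$, for which $\chi=\det^{-N}$. We also use the action on $(\mathbb C^{m+1})^N\oplus\mathcal H^m_{m+1}$, for which $\chi=1$.

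*Proof of Theorem 3.* We have $\operatorname{Vdm}(gX)=(\det g)^N\operatorname{Vdm}(X)$. In particular, $\operatorname{Vdm}$ is homogeneous of degree $N$ in the last coordinates of the vectors. So it vanishes to order at least $N$ at every configuration contained in a hyperplane. These configurations form an irreducible variety of codimension $N-m<N$. Blowing up its smooth locus shows that $\operatorname{Vdm}$ is not log canonical at any of its points.

For the converse, symmetry and $G$-invariance allow us to restrict $\operatorname{Vdm}$ to the affine space on which $X_1,\dots,X_{m+1}$ is the standard basis. Let $x$ list the coordinates of the other vectors. By (2), it suffices to prove that
$$\nu(\mathcal T_Lx)\le|\operatorname{Vdm}(X)|\tag{10}$$
whenever the entries of $x$ are algebraically independent elements of a divisorial field $L$.

Adjoin Gauss variables $c_1,\dots,c_N$, and let $h$ be the form of degree $m+1$ with $h(X_i)=c_i$. Put $P=(X,h)$. The linear map
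$$(\dot X,\dot h)\mapsto\big(\dot X,\ (\dot h(X_i)+Dh(X_i)\dot X_i)_i\big)$$
has determinant $\operatorname{Vdm}(X)$. It sends $\xi P$ to $(\xi X,\xi c)$ and $B_jP$ to $(B_jX,0)$. On the first $m+1$ vectors, $\xi X$ vanishes and the $B_jX$ form the standard basis. Hence
$$\Theta(P)=\nu(\mathcal T_Lx)/|\operatorname{Vdm}(X)|>0.$$
We must show that $\Theta(P)\le1$.

Since $m+1\ge3$, the tangent space to the $G$-orbit of the Fermat form has dimension $(m+1)^2$. Let $S$ be a complementary affine subspace through that form, with direction $S_0$. The map $G\times S\to\mathcal H^m_{m+1}$ is dominant, and the coefficients of $h$ are algebraically independent over $\mathbb C$. By (9), we may therefore move $P$ by an element of $G(L)$ and assume that $h\in S(L)$. We still have $|h(X_i)|=1$.

Take $t\in L$ with $0<|t|<1$, adjoin one more Gauss variable $u_0$, and put $t'=tu_0$. Let $K$ be the algebraic closure in $L$ of the field generated over $\mathbb C$ by $t'$ and the coefficients of $h$. If $\xi\in\mathcal T_L$ kills $h$, then
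$$\xi-(\xi t'/t')\,u_0\partial_{u_0}$$
lies in $\mathcal T_{L/K}$ and acts on $X$ as $\xi$ does.

The module $\mathcal T_LP$ lies in $(L^{m+1})^N\oplus S_0(L)$, and it has full rank there because $\Theta(P)>0$. We have just shown that its intersection with the first summand lies in $\bigoplus_iE(X_i)$. In a basis adapted to that summand, the determinant defining $\Theta(P)$ is block triangular. Thus
$$\Theta(P)\le\Theta(h)\prod_i\nu(E(X_i))\le\Theta(h)\,\nu(E(X_j))^N,$$
where $j$ maximizes $\nu(E(X_j))$.

By Proposition 2, there is $g\in G(K)$ such that $g^{-1}X_j$ is spread. Using (9), the definition of $T$, and then (8), we obtain
$$\Theta(P)\le\Theta(h\circ g)\,\nu(E(g^{-1}X_j))^N\le\nu(T(h\circ g))\,\nu(E(g^{-1}X_j))^N\le|h(X_j)|^N=1 .$$
This proves (10). ∎

Let $A$ be the set of $\alpha\in\mathbb N^m$ with $|\alpha|\le m+1$, other than the exponents of the $m$ pure powers of degree $m+1$. It has $k=N-m$ elements. For $y_1,\dots,y_k\in\mathbb C^m$, put
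$$\operatorname{vdm}(y_1,\dots,y_k)=\det(y_i^\alpha)_{1\le i\le k,\ \alpha\in A}.$$

**Corollary 1.** *For every $m\ge1$, the polynomial $\operatorname{vdm}$ is log canonical on $(\mathbb C^m)^k$.*

*Proof.* For $m=1$ it equals $y_2-y_1$. Let $m\ge2$. The set $A$ is closed under lowering exponents, so $\operatorname{vdm}$ is translation invariant and we may set $y_1=0$. Evaluate $\operatorname{Vdm}$ on the standard basis and on the vectors $\lambda_i(1,y_i)$, $2\le i\le k$. The result is
$$\pm\prod_i\lambda_i^{m+1}\operatorname{vdm}(0,y_2,\dots,y_k).$$
For $\lambda_i\neq0$, the $(\lambda_i,y_i)$ are coordinates on an open subset of the affine space on which we proved (10). The claim follows. ∎

### 2.5 Proof of Theorem 1

We return to the usual absolute value on $\mathbb C$. Put $f(x)=h(1,x)$, let $Q_s\subset\mathbb C^n$ be the closed polydisc of radius $s$, and define, with Euclidean volume,
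$$I(f)=\int_{\{f=0\}\cap Q_1}\|Df(x)^\dagger\|_F^2 .$$
At a zero, Euler's identity gives $Dh\,Dh^*=Df\,(\mathrm{Id}+xx^*)\,Df^*$. Also $\|M^\dagger\|_F^2=\operatorname{tr}(MM^*)^{-1}$ for surjective $M$. The polydiscs $Q_1$ in the $n+1$ standard charts cover projective space, and on them the Euclidean and Fubini–Study metrics are comparable. Hence
$$\mu^{r,2}_{F,Av}(h)/\|h\|^2\ \asymp\ \sum_{\text{charts}}I(f).\tag{11}$$
All the summands have the same distribution.

**The upper bound.** Fix $i$. The variety $V'=\{f_j=0,\ j\ne i\}$ is almost surely smooth of dimension $m$. For small $\varepsilon>0$, put
$$J_i(\varepsilon)=\varepsilon^{-2}\operatorname{vol}\{x\in V'\cap Q_2:\ |f_i(x)|\le\varepsilon\}.$$
By the Cauchy–Binet formula, the volume form of $V'$ is the sum of the pull-backs of Lebesgue measure by the coordinate projections $\pi:\mathbb C^n\to\mathbb C^m$. Write $J_i=\sum_\pi J_{i,\pi}$ accordingly.

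Condition on $V'$ and fix $x_1,\dots,x_k\in V'$. Since $d_i\ge m+1$, the $k$ monomials $\pi(x)^\alpha$, $\alpha\in A$, occur in $f_i$ with independent Gaussian coefficients. Conditioning also on the other coefficients gives
$$\operatorname{Prob}\big(|f_i(x_a)|\le\varepsilon\text{ for all }a\big)\le\min\big(1,\ C\varepsilon^{2k}|\operatorname{vdm}(\pi x_1,\dots,\pi x_k)|^{-2}\big).$$
By Bézout's theorem, each fibre of $\pi|_{V'}$ has at most $\mathcal D_r$ isolated points. Fubini's theorem, Corollary 1 and Lemma 2 now give
$$\mathbb E\,J_{i,\pi}(\varepsilon)^k\le C\int_{\pi(Q_2)^k}\min\big(\varepsilon^{-2k},|\operatorname{vdm}|^{-2}\big)\le C\log^{mk}(1/\varepsilon).\tag{12}$$

Call $h$ *$R$-regular* if $\|h\|\le R$ and the $r$-th singular value of $Df$ is at least $1/R$ on $\{f=0\}\cap Q_1$. Suppose that the second condition fails at $x$. Subtracting from $f$ a suitable affine map $M(\,\cdot-x)$ with $\|M\|<1/R$ then produces a singular zero. So $\operatorname{dist}(h,\Sigma)\le C/R$.

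For a proper algebraic cone $\Sigma$, one has $\operatorname{Prob}(\operatorname{dist}(h,\Sigma)\le\delta\|h\|)\le C\delta^2$ (Bürgisser–Cucker–Lotz [BCL, Corollary 1.2]). The norm and the direction of $h$ are independent, and $\mathbb E\|h\|^{-2}<\infty$. Hence $h$ fails to be $R$-regular with probability at most $CR^{-2}$.

If $h$ is $R$-regular and $R$ is large, Lemma 3 gives $I(f)\le\sum_iJ_i(R^{-6})$. Take $R=t^{k/2}$. Markov's inequality and (12) yield
$$\operatorname{Prob}(I(f)>t)\le Ct^{-k}(\log t)^{mk}.$$
By (11), this is the upper bound for the relative average. The absolute average is scale invariant, hence independent of $\|h\|$. So
$$\operatorname{Prob}(\mu^{r,2}_{F,Av}>t)\,\operatorname{Prob}(\|h\|\le1)\le\operatorname{Prob}(\mu^{r,2}_{F,Av}/\|h\|^2>t),$$
and it satisfies the same bound.

**The lower bound.** Write $x=(y,y')\in\mathbb C^m\times\mathbb C^{r-1}$, and consider the system
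$$f^0=(y_1',\dots,y'_{r-1},G_0(y)),\qquad G_0(y)=y_1^{m+1}+\dots+y_m^{m+1}.$$
Let $P(y)$ be the part of $f_r$ made of the monomials in $y$ alone of degree at most $m$. Restrict all other coefficients of $f$ to a small fixed neighbourhood of those of $f^0$, and condition on them.

Over the unit polydisc in $y$, the first $r-1$ equations then define a graph $y'=\varphi(y)$ with $\varphi$ small. On this graph $f_r$ becomes $P+G$, where $G$ is holomorphic, uniformly close to $G_0$, and independent of $P$.

Let $A'$ be the set of $\alpha\in\mathbb N^m$ with $|\alpha|\le m$, other than the exponents of $y_1^m,\dots,y_m^m$. Let $T_\zeta G$ be the Taylor polynomial of $G$ of degree $m$ at $\zeta$. Consider the map
$$(\zeta,c)\mapsto P=\sum_{\alpha\in A'}c_\alpha(y-\zeta)^\alpha-T_\zeta G .$$
For $G=G_0$ its derivative at the origin is invertible, because the $\zeta$-derivatives supply the missing monomials $y_a^m$. So there is a fixed neighbourhood of the origin on which it is injective, with Jacobian bounded below, for all $G$ near $G_0$.

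Let $\tau>0$ be small. Take $\zeta$ in a small fixed ball and $c_\alpha=\tau^{m+1-|\alpha|}b_\alpha$. Here $b_0$ ranges over a small fixed disc around $-1$, and the other $b_\alpha$ over a small fixed disc around $0$. Since
$$\sum_{\alpha\in A'}(m+1-|\alpha|)=\sum_{j=0}^m\binom{m+j}{m}-m=k,$$
the resulting systems have probability at least $c\tau^{2k}$.

For these systems, $\tau^{-m-1}(P+G)(\zeta+\tau s)$ is uniformly close to $G_0(s)-1$ on $\|s\|\le2$. Hence $\{P+G=0\}$ contains a piece of volume at least $c\tau^{2(m-1)}$ on which $\|D(P+G)\|\le C\tau^m$. Over this piece, the last column of $Df^\dagger$ is tangent to the graph and is sent to $1$ by $Df_r$. So it has norm at least $c\tau^{-m}$, and $I(f)\ge c\tau^{-2}$.

Finally, $\|h\|\asymp1$ for these systems. By (11), the lower bound holds for both averages. ∎

### 2.6 Proof of Theorem 2

Here $m=n$ and $2\le d\le m$, with $N$ and $W$ as in Section 2.2. We start with a valuative inequality, in the notation of Section 2.1.

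**Proposition 5.** *Let $h\in\mathcal H_d^m(K)$ with $\|h\|=1$, and let $X\in\mathcal O_L^{m+1}$ with $\nu(E(X))>0$. Then*
$$\nu(\mathcal T_Kh)\left(\frac{\nu(E(X))}{|h(X)|}\right)^{p_0}\le1.$$

*Proof.* By Proposition 2, $X=gX_1$ with $X_1$ spread and $g$ integral. Matrices in $GL_{m+1}(\mathcal O_K)$ preserve spread points. By the Smith normal form we may therefore assume that $g=g_0\operatorname{diag}(\sigma_0,\dots,\sigma_m)$, with $g_0\in GL_{m+1}(\mathcal O_K)$ and $1\ge|\sigma_0|\ge\dots\ge|\sigma_m|$. Put $\delta=|\det g|$ and $h_1=h\circ g$.

For $\xi\in\mathcal T_K$ we have
$$(\xi h)(gx)=(\xi h_1)(x)-Dh_1(x)\,(g^{-1}\xi g)x .$$
The $(a,b)$ entry of $g^{-1}\xi g$ has absolute value at most $|\sigma_b/\sigma_a|$. This is at most $1$ for $b\ge a$, and at most $|\sigma_a|^{-1}$ for $b<a$. So $(\mathcal T_Kh)\circ g$ lies in the module generated by $T(h_1)$ and the forms $\sigma_a^{-1}x_b\partial_ah_1$ with $b<a$. Each generator occurs at most once in a nonzero determinant. Hence
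$$\delta^W\nu(\mathcal T_Kh)\le\delta^{-m}\,\nu(T(h_1)).$$

Apply Proposition 4 to $h_1$ and $X_1$. Let $X'$ be the resulting point, with radii $\rho_a$, and put $\varepsilon=|h_1(X')|$ and $\eta=\nu(E(X'))$. The quantity to be estimated is at most
$$\delta^{p_0-W-m}\,\varepsilon^{N-p_0}\,\eta^{p_0-W}\,\rho_{m-1}^{W-N}.\tag{13}$$
By (4), $\varepsilon\ge\rho_m^d\|h_1\|\ge(\rho_m|\sigma_m|)^d\ge(\rho_m\delta)^d$. Also $\eta\le\rho_{m-1}\rho_m$. Lemma 4 gives $p_0\ge N$ and $d(p_0-N)=p_0-W-m$. So (13) is at most $\rho_m^m\rho_{m-1}^{p_0-N}\le1$. ∎

**Finiteness.** Let $1<p<p_0$. By (11) and scale invariance, it suffices to show that $I(f)^p$ is integrable over $\{1\le\|h\|\le2\}$.

Let $\mathcal V=\{(h,x)\in\mathcal H^m_d\times\mathbb C^m:f(x)=0\}$. On a general fibre of $\mathcal V\to\mathcal H_d^m$, the measure $\|Df\|^{-2}d\mathrm{vol}$ equals $|\omega|^2$, where
$$\omega=\frac{dx_1\wedge\dots\wedge dx_{m-1}}{\partial_mf}.$$
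Let $dh$ be the wedge of the differentials of the coefficients of $h$. Solving $f(x)=0$ for the constant coefficient shows that $\omega\wedge dh$ is regular on $\mathcal V$.

We apply the weak toroidalization theorem of Abramovich–Denef–Karu [ADK, Theorem 1.1] to the dominant morphism $\mathcal V\to\mathcal H^m_d$ and the closed subset $\{\partial_mf=0\}$. It provides:

- proper birational morphisms $\mathcal V'\to\mathcal V$ and $B\to\mathcal H^m_d$ from smooth varieties;
- simple normal crossings divisors $\Delta\subset\mathcal V'$ and $\Delta_B\subset B$, with $\Delta$ containing the preimage of the closed subset;
- a compatible morphism $\pi:\mathcal V'\to B$ that is toroidal for these divisors.

In particular, $\pi^{-1}\Delta_B\subset\Delta$, and $\Omega^1_{\mathcal V'}(\log\Delta)/\pi^*\Omega^1_B(\log\Delta_B)$ is locally free of rank $m-1$.

The preimage of $\{1\le\|h\|\le2,\ x\in Q_1\}$ in $\mathcal V'$ is compact. So it suffices to treat a small neighbourhood $U$ of one of its points $q$. Choose regular functions $v_1,\dots,v_{m-1}$ near $q$, each a unit or an equation of a component of $\Delta$, such that the $dv_j/v_j$ form a basis of the above quotient. Put $\gamma=\bigwedge_j dv_j/v_j$, and let $\beta$ be a local generator of $\Omega^N_B(\log\Delta_B)$. Then $\gamma\wedge\beta$ generates the logarithmic top forms at $q$.

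Write $\omega=\phi\gamma$ along the fibres, and $dh=\psi\beta$. The function $\psi$ is regular, and $\phi$ is regular off $\Delta$. Since $\omega\wedge dh$ is regular, $\phi\psi$ vanishes along $\Delta$. We claim that every component $F\ni q$ of $\Delta$ satisfies
$$\operatorname{ord}_F\psi+p\operatorname{ord}_F\phi>0.\tag{14}$$

This is clear if $\operatorname{ord}_F\phi\ge0$. Otherwise $\operatorname{ord}_F\psi>0$, so $\operatorname{ord}_F$ is nontrivial on $\mathbb C(B)$. It defines divisorial fields $K\subset L$, the algebraic closures of $\mathbb C(B)$ and $\mathbb C(\mathcal V')$. Since $q\in F$, in these fields $\|h\|=1$ and $\|x\|\le1$.

Evaluate $\gamma$ on a basis of $\mathcal T_{L/K}$ and $\beta$ on a basis of $\mathcal T_K$. Both values lie in $\mathcal O_L$, because the forms are logarithmic along $F$. Their product is a unit, by (1) and Proposition 1. So both are units, and
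$$|\psi|=\nu(\mathcal T_Kh),\qquad|\phi|=\nu\big(\mathcal T_{L/K}(x_1,\dots,x_{m-1})\big)/|\partial_mf(x)| .$$
Put $X=(1,x_1,\dots,x_{m-1},x_m+\tau u)$, where $u$ is a new Gauss variable and $\tau\in K^\times$ is small. Then $|h(X)|=|\tau\,\partial_mf(x)|$ and $\nu(E(X))/|h(X)|=|\phi|$. Proposition 5 gives $\operatorname{ord}_F\psi+p_0\operatorname{ord}_F\phi\ge0$. Since $p<p_0$ and $\operatorname{ord}_F\phi<0$, this proves (14).

Return to the usual absolute value, and put $v=v_1\cdots v_{m-1}$. For $\delta>0$, Hölder's inequality on $U_b=U\cap\pi^{-1}(b)$ gives
$$\Big(\int_{U_b}|\omega|^2\Big)^p\le\Big(\int_{U_b}|v|^\delta|\gamma|^2\Big)^{p-1}\int_{U_b}|\phi|^{2p}|v|^{-\delta(p-1)}|\gamma|^2 .$$
The first factor on the right is bounded independently of $b$. Indeed, the $v_j$ are bounded on $U$, and the fibres of the algebraic map $(\pi,v_1,\dots,v_{m-1})$ have boundedly many isolated points. Integrating against $|dh|^2$, we obtain at most
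$$C\int_U|\phi|^{2p}|\psi|^2|v|^{-\delta(p-1)}\,|\gamma\wedge\beta|^2 .$$
By (14), this is finite for small $\delta$.

**Divergence.** Every form with nonzero coefficient of $x_m^d$ can be written uniquely as
$$h=a\Big((x_m-\ell)^d+\sum_{j=0}^{d-2}q_j\,(x_m-\ell)^j\Big),$$
where $\ell$ and $q_j$ are forms in $x_0,\dots,x_{m-1}$ of degrees $1$ and $d-j$. The data $(a,\ell,q_j)$ are holomorphic coordinates.

Take $a$ near $1$, $\ell$ near $0$ and $q_j=\tau^{d-j}b_j$, with $b_0$ near $-x_0^d$ and the other $b_j$ near $0$. For small $\tau>0$, these forms have probability at least $c\tau^{2(Nd-W-m)}=c\tau^{2(d-1)p_0}$. In the chart $x_0=1$, their zero sets contain a graph $x_m=\ell+\tau s(x_1,\dots,x_{m-1})$ over the unit polydisc, with $s$ close to $1$. On this graph $\|Df\|\le C\tau^{d-1}$, so $I(f)\ge c\tau^{-2(d-1)}$.

Therefore $\operatorname{Prob}(\mu^{1,2}_{F,Av}>t)\ge ct^{-p_0}$ for large $t$, and all moments of order $p\ge p_0$ are infinite. ∎

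## 3. Some useful computations

We collect here the four lemmas used above.

**Lemma 1.** *Let $m\ge2$ and $2\le d\le m+1$. For $\alpha\in\mathbb N^{m+1}$ with $|\alpha|=d$, let $i$ be the largest index in $\{0,1,2\}$ with $\alpha_i=\max(\alpha_0,\alpha_1,\alpha_2)$, and let $j>l$ be the other two indices. Then*
$$\sum_\alpha\alpha_j\le W-N',\qquad\sum_\alpha(\alpha_j+\alpha_l)\le W.$$

*Proof.* Let $n_e$ be the number of monomials of degree $d$ divisible by a given monomial of degree $e$. Thus $n_e=\binom{m+d-e}{m}$ for $e\le d$, and $n_e=0$ otherwise. We have $W=\sum_{e\ge1}n_e$ and $N'=n_1$.

If $\alpha_j\ge e$, then $x^\alpha$ is divisible by $x_1^ex_2^e$ when $i\in\{1,2\}$, and by $x_0^{e+1}x_2^e$ when $i=0$. Hence
$$\sum_\alpha\alpha_j\le\sum_{e\ge1}(n_{2e}+n_{2e+1})=W-N'.$$

Next, $\alpha_j+\alpha_l$ is at most the sum of the three pairwise minima of $\alpha_0,\alpha_1,\alpha_2$. So the second sum is at most $3\sum_{e\ge1}n_{2e}$. For $2\le e\le d$ we have $n_{e-1}/n_e=1+m/(d-e+1)\ge2$, because $d\le m+1$. Thus $3n_{2e}\le n_{2e-1}+n_{2e}$, and the second sum is at most $W$. ∎

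**Lemma 2.** *Let $P$ be log canonical on $\mathbb C^a$, let $B\subset\mathbb C^a$ be bounded, and let $k>0$. There is $C$ such that, for small $\varepsilon>0$,*
$$\int_B\min(\varepsilon^{-2k},|P|^{-2})\le C\log^a(1/\varepsilon).$$

*Proof.* Take an embedded resolution of $\{P=0\}$. Finitely many coordinate polydiscs cover the preimage of $B$. In each of them, $P$ and the Jacobian are units times monomials $\prod z_j^{a_j}$ and $\prod z_j^{b_j}$, with $a_j\le b_j+1$. For $0<\delta<1$ we have $b_j+1-(1-\delta)a_j\ge\delta$. Therefore $\int_B|P|^{-2(1-\delta)}\le C\delta^{-a}$. Now use
$$\min(\varepsilon^{-2k},|P|^{-2})\le\varepsilon^{-2k\delta}|P|^{-2(1-\delta)}$$
with $\delta=1/\log(1/\varepsilon)$. ∎

**Lemma 3.** *In the notation of Section 2.5, if $R$ is large and $h$ is $R$-regular, then $I(f)\le\sum_iJ_i(R^{-6})$.*

*Proof.* On $Q_2$, both $Df$ and $D^2f$ are $O(R)$. So the $r$-th singular value of $Df$ is at least $1/(2R)$ on the $cR^{-2}$-neighbourhood $U$ of $V=\{f=0\}\cap Q_1$. Let $\mathbf e_i$ be the $i$-th basis vector of $\mathbb C^r$, and put $w=Df^\dagger\mathbf e_i$. The derivative of $M\mapsto M^\dagger$ at a surjective matrix is $O(\|M^\dagger\|^2)$. Hence, on $U$,
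$$c/R\le\|w\|\le2R,\qquad\|Dw\|\le CR^3 .$$

Let $|z|\le\varepsilon=R^{-6}$. The time-one flow of $zw$ maps $V$ injectively into $\{f=z\mathbf e_i\}\cap U$. It moves points by at most $2R^{-5}$, its derivative is $\mathrm{Id}+O(R^{-3})$, and it changes $\|w\|$ by $O(R^{-2})$. For large $R$ we get
$$\int_V\|w\|^2\le2\int_{\{f=z\mathbf e_i\}\cap U}\|w\|^2 .$$

The vector $w$ is the shortest tangent vector to $V'$ with $Df_i\,w=1$. So the normal Jacobian of $f_i:V'\cap U\to\mathbb C$ is $\|w\|^{-2}$. Integrating over $|z|\le\varepsilon$ and applying the coarea formula gives $\pi\int_V\|w\|^2\le2J_i(\varepsilon)$. Summing over $i$ proves the lemma. ∎

**Lemma 4.** *Let $2\le d\le m$ and $p_0=m(W-1)/(d-1)$. Then*
$$(d-1)p_0=Nd-W-m,\qquad d(p_0-N)=p_0-W-m,\qquad p_0\ge N.$$

*Proof.* Both identities follow from $Nd=(m+1)W$. The first gives $(d-1)(p_0-N)=N-W-m$. Put
$$b_d=N-W=\binom{m+d}{d}\frac{m+1-d}{m+1}.$$
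Then $b_1=m$, and for $2\le d\le m$,
$$\frac{b_d}{b_{d-1}}=\frac{m+d}{d}\cdot\frac{m+1-d}{m+2-d}\ge2\cdot\frac12=1.$$
So $N-W\ge m$, which gives $p_0\ge N$. ∎
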